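\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vun}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sumi}{\sum_{i,\: i\rightarrow j}}
\newcommand{\sumj}{\sum_{j,\: i\rightarrow j}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}

\title{Iterative Filtering\\ with Unknown Reliabilities and Colluding Raters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately $m$ items can be assessed by $n$ raters when the rating matrix is sparse, honest raters make independent Gaussian errors with unknown and unequal variances, and a coalition falsifies a fraction at most $\eps<1/2$ of the evaluations of each item. A cheater may falsify all his evaluations, or only those of a small common set of targets. We give an iterative filter that converges linearly to a unique reputation vector for every rating matrix. Each step is a convex program solvable in polynomial time.

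Fix $\eps$ and a small margin $\zeta>0$, and let every rater and item have at least a sufficiently large multiple of $\log(n+m)$ evaluations. With high probability, the squared error of the filter is at most a constant times $V(2\eps+\zeta)$, where $V$ is the value of an explicit covering program determined by the sparsity pattern and the variances. If the raters also have bounded load, no method can guarantee less than a constant times $V(2\eps-\zeta)$, even when it knows the variances. For full matrices with $m\ge n\ge C\log m$ and $q$ cheaters, where $C\le q<n/3$, the filter attains up to a constant the Cram\'er--Rao bound of the raters left after removing the $3q$ best. The loss of the $2q$ best is unavoidable.
\end{abstract}

\maketitle

\section{Introduction}

Opinion sites, review committees and sensor networks all combine evaluations of very unequal quality. If the variance of each rater were known and nobody cheated, one would weight the evaluations by the inverse variances. In practice the variances must be inferred from the same sparse data, and this gives an opening to cheaters: a group whose members agree with each other looks like a group of experts. Two questions follow.

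\medskip
\noindent\textit{- How accurate can reputations be when reliabilities are unknown and raters collude?}\\
\textit{- Can a filter with a unique solution reach that accuracy?}
\medskip

Iterative filtering, introduced by Laureti, Moret, Zhang and Yu~\cite{LMZY}, weights a rater according to his \emph{belief divergence}, the mean squared distance between his evaluations and the current reputations. De Kerchove and Van Dooren~\cite{KV} extended it to sparse matrices and chose the weights with a view to uniqueness. They tested robustness on simple attacks, and closed with the problem of \emph{creative cheaters}, who earn trust on most items and spend it on a few targets. They suggested looking for coordinated ratings. Something of that kind is indeed necessary: weights that decrease with the belief divergence leave a bias that no amount of data removes (Proposition~\ref{prop_fail}).

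Our method judges a reputation vector by the strongest complaint that a weighted panel of raters can make against it. The complaint is discounted by the belief divergence of the panel and by the part that a coalition could have produced. The resulting loss is strongly convex in the reputations, for every rating matrix (Theorem~\ref{thm_conv}).

Its accuracy is described by one quantity. Write $i\to j$ if rater $i$ evaluates item $j$, let $n_j$ be the number of raters of $j$, and let $\sigma_i^2$ be the variance of rater $i$. Call $c_i=1+\sumj 1/n_j$ the \emph{load} of $i$. For $0<\beta\le1$, put
\begin{equation}\label{eq_V}
V(\beta)=\frac1{\beta^2}\min\Big\{\sum_{i=1}^n c_i\sigma_i^2w_i^2\;:\;w\in[0,1]^n,\ \sumi w_i\ge\beta n_j\ \text{ for all } j\Big\}.
\end{equation}
This is the normalized price of the best panel that holds a share $\beta$ of every item. Suppose that the honest errors are independent and Gaussian, that the cheaters falsify a share at most $\eps<1/2$ of each item in the sense of section~\ref{sec_model}, and that all degrees are at least a large multiple of $\zeta^{-2}\log(n+m)$. Weight the squared error on item $j$ by $n_j$. Theorems~\ref{thm_main} and~\ref{thm_lower} give
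\begin{equation}\label{eq_summary}
\frac{V(2\eps-\zeta)}{\max_i c_i}\;\lesssim\;\text{best guaranteed error}\;\le\;\text{guarantee of the filter}\;\lesssim\;V(2\eps+\zeta),
\end{equation}
with constants depending only on $\eps$ and $\zeta$. This holds for each such pattern and each list of variances separately. The filter is not told the variances, while the lower bound applies even to methods that are. The load is bounded, for example, when no rater evaluates many more items than each of his items has raters. For full matrices with $m\ge n$, Corollary~\ref{cor_CR} and Proposition~\ref{prop_CR} give a similar pair of bounds whose constants stay bounded as $\eps\to0$, provided the allowed number of cheaters exceeds a constant.

Earlier work treats parts of this problem. In~\cite{CDKL,CV}, the known-variance error is nearly attained for full matrices without cheaters; \cite{DKLP} allows general covariances. In~\cite{RIBJ}, a collusion attack on iterative filtering is exhibited, and a better initialization is evaluated experimentally. In~\cite{DKKLMS,LRV}, arbitrary outliers are handled in high dimension, for complete and identically distributed data. See~\cite{CSS} for contamination close to $1/2$, and~\cite{ORT} for the nonconvex landscape of the usual reweighting methods. In~\cite{HR}, arbitrary sparsity patterns are allowed, but there is a common noise level and every item needs more than twice as many raters as there are cheaters \emph{in total}. On a sparse pattern this excludes a constant fraction of cheaters. Theorem~\ref{thm_mom} covers that case under a second moment assumption, although \cite{HR} can be sharper for small coalitions. In~\cite{SVC}, the best items are identified from random assignments and some verified ratings, and \cite{MO} treats categorical labels on general graphs. We know of no earlier bound of the form~\eqref{eq_summary}.

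Several tools are borrowed. Relaxing weights to moment matrices is standard in robust estimation~\cite{HL,KSS}. Taking a supremum of quadratic forms and then a quadratic envelope follows ideas of Fitzpatrick~\cite{Fi} and of Lasry and Lions~\cite{LL}. Hiding a shift by a total variation coupling is classical, see~\cite{CGR}.

Section~\ref{sec_method} describes the model and the algorithm, and proves convergence. Section~\ref{sec_rob} proves the upper and lower bounds. Section~\ref{sec_conc} lists what remains open.

\section{The iterative method}\label{sec_method}

The table collects the notation. The letter $C$ denotes absolute constants.

\medskip
\begin{center}
\begin{tabular}{|r||l|}
\hline
Notation & Definition\\
\hline
$n$, $m$ & numbers of raters and of items\\
$m_i$, $n_j$ & numbers of evaluations given by $i$ and received by $j$\\
$\Delta$ & the smallest of all the $m_i$ and $n_j$; we assume $\Delta\ge1$\\
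$E$, $r$ & the rating matrix and a reputation vector\\
$R_j$, $\overline R_j$ & the column $(R_{ij})_{i,\,i\to j}\in\R^{n_j}$ of a matrix $R$, and its average\\
$S[j]$ & the principal submatrix of $S\in\R^{n\times n}$ on the raters of $j$\\
$\vun$, $\circ$, $\preceq$ & vector of ones, entrywise product, semidefinite order\\
\hline
\end{tabular}
\end{center}
\medskip

Ratings are real numbers. All $n\times m$ matrices vanish outside the sparsity pattern, and $\|\cdot\|$ is their Frobenius norm. A vector $r\in\R^m$ is identified with the matrix having entries $r_j$ for $i\to j$. Thus $E-r$ is the matrix of residuals, and
$$
\|r\|^2=\sum_j n_jr_j^2 .
$$
The ordinary Euclidean norm is written $\|\cdot\|_2$.

\subsection{The model}\label{sec_model}

The sparsity pattern is fixed. The items have true values $r^\circ\in\R^m$, and the honest evaluations are $r^\circ_j+\xi_{ij}$. In the \emph{Gaussian model}, $\xi_{ij}=\sigma_iZ_{ij}$, where the $Z_{ij}$ are independent standard normal variables and the $\sigma_i>0$ are arbitrary.

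An \emph{$\eps$-attack} chooses two disjoint sets of raters, the spammers $B_0$ and the creative cheaters $B_1$, and a set $J$ of target items. It replaces the evaluations in
$$
O=\{(i,j):\ i\to j,\ \text{and either } i\in B_0 \text{ or } (i,j)\in B_1\times J\}
$$
by arbitrary numbers, which produces $E$. There are two restrictions:
\begin{itemize}
\item $O$ contains at most $\eps n_j$ evaluations of each item $j$;
\item each $i\in B_1$ has at most $m_i/8$ of his items in $J$.
\end{itemize}
All choices may depend on $r^\circ$, on the variances and on every honest evaluation. Taking $B_1=\emptyset$ gives an arbitrary coalition holding a share at most $\eps$ of each item. The creative cheaters may even be a majority on the items outside $J$.

\subsection{The panels and the loss}

The method is given $\eps\in(0,1/2)$ and $\beta\in(2\eps,1]$. Put
$$
\zeta=\beta-2\eps,\qquad \rho=\beta-\eps,\qquad \eta=\frac\zeta8,\qquad \alpha=\eps+2\eta,\qquad \mu=1+\frac{\zeta}{4\rho}.
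$$
Since $\alpha\le\rho$, we have
\begin{equation}\label{eq_gap}
\rho-\mu\alpha\ge\zeta/2.
\end{equation}
We also fix numbers $\lambda_i\in[0,\mu-1]$. Unless stated otherwise,
\begin{equation}\label{eq_lambda}
\lambda_i=\min\Big(\mu-1,\ \frac{2^{19}c_i}{\eta\, m_i}\Big).
\end{equation}
None of these parameters depends on the variances.

Let $\cC$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most $2$. A \emph{panel} $\Pi$ consists of a matrix $\Gamma\in\cC$ and, for each item $j$, a vector $t_j=(t_{ij})\in\R^{n_j}$ and a symmetric matrix $\Gamma_j$, such that
\begin{equation}\label{eq_panel}
\begin{gathered}
t_jt_j^T\preceq\Gamma_j\preceq\Gamma[j],\qquad (\Gamma_j)_{ii}\le t_{ij},\qquad \vun^Tt_j\ge\rho n_j,\\
\sumj(\Gamma_j)_{ii}\ge\frac{m_i}4\,\Gamma_{ii}\quad\text{for every rater } i.
\end{gathered}
\end{equation}
The panels form a nonempty compact convex set. Moreover $t_{ij}\in[0,1]$, because $t_{ij}^2\le t_{ij}$. One should read $t_{ij}$ as the trust given to an evaluation and $\Gamma_j$ as a relaxation of $t_jt_j^T$. The common matrix $\Gamma$ limits the freedom to pick different raters on every item.

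For $G\in\cC$, define
$$
K_j(G)=I-\Big(I+\frac{G[j]}{\eta n_j}\Big)^{-1},\qquad
M_j(G)=\frac{\vun\vun^T}{\alpha n_j}-K_j(G)-\diag(\lambda_i)_{i,\,i\to j}.
$$
Note that $0\preceq K_j(G)\preceq I$ and $K_j(G)\preceq G[j]/(\eta n_j)$. The loss of a residual matrix $R$ is
\begin{equation}\label{eq_psi}
\psi(R)=\max_{\Pi}\,\min_{G\in\cC}L(R;\Pi,G),\qquad
L(R;\Pi,G)=\sum_jR_j^T\big(\Gamma_j\circ M_j(G)\big)R_j .
\end{equation}

\subsection{The algorithm}

The algorithm has four steps: an initialization, a filtering of the residuals, an update of the reputations, and the output.

\begin{itemize}
\item[\textbf{(i)}] Start from any $r\in\R^m$, for instance $r=\overline E$.
\item[\textbf{(ii)}] Compute the filtered residuals
$$
Y=\arg\min_{Y}\ \big\{2\mu\|Y\|^2+\psi(E-r-Y)\big\}.
$$
\item[\textbf{(iii)}] Replace $r$ by $r+\overline Y$, and return to \textbf{(ii)}.
\item[\textbf{(iv)}] Output the limit $r^*=r^*(E)$.
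\end{itemize}

The proof of Lemma~\ref{lem_convex} shows that $2\mu\|Y\|^2+L(E-r-Y;\Pi,G)$ is convex in $(Y,G)$ and strongly convex in $Y$. It is linear in $\Pi$. By the minimax theorem, step \textbf{(ii)} therefore minimizes a convex function of $(Y,G)$ whose values and subgradients are obtained from a semidefinite program over the panels. Both constraint sets have polynomial size and explicit interior points: take $G=I$ and, with $s=(1-\rho)/4$, take $t_j=(1-s)\vun$, $\Gamma_j=t_jt_j^T+sI/4$ and $\Gamma=\vun\vun^T+sI$. Hence the ellipsoid method computes $Y$ to any prescribed accuracy in polynomial time.

\subsection{Interpretation of the solution}

Consider a panel given by one weight $w_i$ per rater, so that $\Gamma_j=(ww^T)[j]$, and let $G=\vun_B\vun_B^T$ for a set of raters $B$. Let $b_j$ be the number of raters of $j$ in $B$, and let $d_i=\frac1{m_i}\sum_jR_{ij}^2$ be the belief divergence. Then
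$$
L=\sum_j\frac{\big(\sum_i w_iR_{ij}\big)^2}{\alpha n_j}
-\sum_j\frac{\big(\sum_{i\in B}w_iR_{ij}\big)^2}{\eta n_j+b_j}
-\sum_i\lambda_im_iw_i^2d_i .
$$
The first term is the net complaint of the panel. The second discounts the part that can be blamed on $B$. The third discounts what raters with these belief divergences could produce by chance.

At the true values, no panel has much of a complaint left. At a wrong vector, an accurate panel complains unanimously, and it is too large for this to be discounted as collusion. We show next that $r^*$ is the second component of the unique minimizer of
\begin{equation}\label{eq_F}
F_E(X,r)=2\mu\|E-X\|^2+\psi(X-r).
\end{equation}

\subsection{Properties of convergence}

No assumption on the ratings is made here.

\begin{thm}\label{thm_conv}
For every $E$, the function $F_E$ has a unique minimizer $(X^*,r^*)$. Steps \textnormal{\textbf{(ii)}--\textbf{(iii)}} define a contraction with factor $1-\zeta/4$ and fixed point $r^*$. For two rating matrices with the same pattern,
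$$
\|r^*(E)-r^*(E')\|\le\sqrt{2/\zeta}\;\|E-E'\|.
$$
\end{thm}

The theorem rests on the following lemma.

\begin{lem}\label{lem_convex}
The function $(X,r)\mapsto\psi(X-r)+\mu\|X\|^2-\frac{\mu\zeta}2\|r\|^2$ is convex.
\end{lem}

\begin{proof}
A maximum of convex functions is convex, so we may fix the panel. Write $L=Q(R)+H(R,G)$, where
\begin{align*}
Q(R)&=\sum_j\Big[\frac{R_j^T\Gamma_jR_j}{\alpha n_j}-\sumi(1+\lambda_i)(\Gamma_j)_{ii}R_{ij}^2\Big],\\
H(R,G)&=\sum_jR_j^T\Big(\Gamma_j\circ\Big(I+\frac{G[j]}{\eta n_j}\Big)^{-1}\Big)R_j .
\end{align*}
Decompose $\Gamma_j$ as a sum of matrices $aa^T$. Then $H$ is a sum of terms $y^TS^{-1}y$, with $y=a\circ R_j$ linear in $R$ and $S\succ0$ affine in $G$. Such terms are jointly convex, so $\min_GH(R,G)$ is convex in $R$.

For $Q$ we use two elementary facts. For real $s,\delta$ and vectors $t,x$,
\begin{gather}
\frac{s^2}{\alpha n_j}\ge-2\mu\delta s-\mu^2\alpha n_j\delta^2,\label{eq_lin}\\
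-2\delta\sum_it_i(x_i-\delta)-\sum_it_i(x_i-\delta)^2=\delta^2\sum_it_i-\sum_it_ix_i^2.\label{eq_id}
\end{gather}
Let $R=X-r$, and apply them with $s=t_j^TR_j$ and $\delta=r_j$. Together with \eqref{eq_panel} and \eqref{eq_gap}, they give
\begin{align*}
Q(R)&\ge\sum_j\Big[\frac{(t_j^TR_j)^2}{\alpha n_j}-\mu\sumi t_{ij}R_{ij}^2\Big]\\
&\ge\mu\sum_j(\vun^Tt_j-\mu\alpha n_j)r_j^2-\mu\|X\|^2
\ \ge\ \frac{\mu\zeta}2\|r\|^2-\mu\|X\|^2 .
\end{align*}
Thus $Q(X-r)+\mu\|X\|^2-\frac{\mu\zeta}2\|r\|^2$ is a nonnegative quadratic form, and hence convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_conv}]
By the lemma, $F_E-\mu\|X\|^2-\frac{\mu\zeta}2\|r\|^2$ is convex. So the minimizer exists and is unique, and the same holds in step \textbf{(ii)}. Put $\Phi(r)=\min_XF_E(X,r)$. Then $\Phi-\frac{\mu\zeta}2\|r\|^2$ is convex.

Let $Y$ be the result of step \textbf{(ii)} at $r$. Using the candidate $Y-\delta$ at the point $r+\delta$ gives
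$$
\Phi(r+\delta)\le\Phi(r)-4\mu\langle\overline Y,\delta\rangle+2\mu\|\delta\|^2,
$$
where the inner product is that of $\|\cdot\|$. Hence $U(r)=\frac12\|r\|^2-\Phi(r)/(4\mu)$ is convex and has $r+\overline Y$ as a subgradient at $r$. The function $\frac12(1-\zeta/4)\|r\|^2-U(r)$ is convex as well. It follows that $U$ is differentiable with a $(1-\zeta/4)$-Lipschitz gradient. This gradient is the map $r\mapsto r+\overline Y$, and its fixed point is the minimizer of $\Phi$.

Finally, let $(X,r)$ and $(X',r')$ minimize $F_E$ and $F_{E'}$. Strong convexity gives
$$
F_E(X',r')-F_E(X,r)\ge\mu\|X-X'\|^2+\frac{\mu\zeta}2\|r-r'\|^2 .
$$
Adding the symmetric inequality and dividing by $\mu$, we obtain
\[
\zeta\|r-r'\|^2\le4\langle E-E',X-X'\rangle-2\|X-X'\|^2\le2\|E-E'\|^2.\qedhere
\]
\end{proof}

The theorem also covers dynamical evaluations $E[k]$ on a fixed pattern. If one step is made at each time, the distance $e_k=\|r[k]-r^*(E[k])\|$ satisfies
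$$
e_{k+1}\le(1-\zeta/4)\,e_k+\sqrt{2/\zeta}\;\|E[k+1]-E[k]\|.
$$

\section{Robustness}\label{sec_rob}

We first bound the effect of an attack in terms of the honest errors alone. We then apply this bound to two kinds of honest raters, and end with the lower bounds.

\subsection{Robustness against coalitions}

Fix an $\eps$-attack, and let $N$ be the matrix $\xi$ with the entries in $O$ set to zero. For a positive semidefinite $n\times n$ matrix $S$, put
$$
\cN(S)=\sum_j\frac{N_j^TS[j]N_j}{n_j}.
$$
The falsified values do not appear in the next statement.

\begin{prop}\label{prop_det}
Let $w\in[0,1]^n$ satisfy $\sumi w_i\ge\beta n_j$ for all $j$. Suppose that $\kappa\ge0$ satisfies
\begin{align}
\frac{\cN(\Gamma)}\eta-\sum_{i\to j}\lambda_i(\Gamma_j)_{ii}N_{ij}^2&\le\kappa^2\quad\text{for every panel},\label{eq_a}\\
\frac{\cN(G\circ ww^T)}\eta+\sum_{i\to j}\lambda_iw_i^2N_{ij}^2&\le\kappa^2\quad\text{for every }G\in\cC,\label{eq_b}
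\end{align}
where the sums run over all evaluations. Then $\|r^*-r^\circ\|^2\le100\rho\kappa^2/\zeta^2$.
\end{prop}

\begin{proof}
Put $R^\circ=E-r^\circ$. Let $u_j\in\{0,1\}^{n_j}$ indicate the evaluations of $j$ that lie in $O$, and let $v_j=\vun-u_j$, so that $N_j=v_j\circ R_j^\circ$.

\emph{No panel has a large complaint at the true values.} Take
$$
G^\circ=2\vun_{B_0}\vun_{B_0}^T+2\vun_{B_1}\vun_{B_1}^T\in\cC .
$$
Whether or not $j\in J$, we have $G^\circ[j]\succeq u_ju_j^T$. Since inversion reverses the semidefinite order,
$$
K_j(G^\circ)\succeq\frac{u_ju_j^T}{\eta n_j+u_j^Tu_j}\succeq\frac{u_ju_j^T}{(\eps+\eta)n_j}.
$$
As $\vun=u_j+v_j$ and $\alpha=(\eps+\eta)+\eta$, the Cauchy--Schwarz inequality gives
$$
\frac{\vun\vun^T}{\alpha}\preceq\frac{u_ju_j^T}{\eps+\eta}+\frac{v_jv_j^T}{\eta}.
$$
Therefore $M_j(G^\circ)\preceq v_jv_j^T/(\eta n_j)-\diag(\lambda_i)$. The entrywise product with $\Gamma_j\succeq0$ preserves this inequality. Using $\Gamma_j\preceq\Gamma[j]$ and $(R^\circ_{ij})^2\ge N_{ij}^2$, we see that $L(R^\circ;\Pi,G^\circ)$ is at most the left side of~\eqref{eq_a}. Hence
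\begin{equation}\label{eq_up}
F_E(X^*,r^*)\le F_E(E,r^\circ)=\psi(R^\circ)\le\kappa^2 .
\end{equation}

\emph{An honest panel complains far from the true values.} Let $t_{ij}=w_i$ outside $O$ and $t_{ij}=0$ on $O$. Put $\Gamma_j=t_jt_j^T$ and $\Gamma=2w'w'^T+2w''w''^T$, where $w'$ and $w''$ are the restrictions of $w$ to the complement of $B_0\cup B_1$ and to $B_1$, extended by zero. This is a panel. Indeed $\Gamma_j\preceq\Gamma[j]$, and $h_j:=\vun^Tt_j\ge(\beta-\eps)n_j=\rho n_j$. Moreover $\Gamma_{ii}=0$ on $B_0$, while for $i\notin B_0$ we have $\Gamma_{ii}=2w_i^2$ and $\sum_jt_{ij}^2\ge\frac78m_iw_i^2$.

Write $x=X^*-E$, $\delta=r^*-r^\circ$ and $D=x-\delta$, so that $X^*-r^*=R^\circ+D$. Set
$$
d^2=\sum_jh_j\delta_j^2,\qquad z^2=\sum_{i\to j}t_{ij}D_{ij}^2 .
$$
Then $d^2\ge\rho\|\delta\|^2$ and $z\le\|x\|+d$. For this panel and any $G\in\cC$,
$$
L(R^\circ+D;\Pi,G)=\sum_j\frac{\big(t_j^T(N_j+D_j)\big)^2}{\alpha n_j}-|N+D|_G^2,
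$$
where $|\cdot|_G$ is the seminorm defined by
$$
|R|_G^2=\sum_j(t_j\circ R_j)^T\big(K_j(G)+\diag(\lambda_i)\big)(t_j\circ R_j).
$$
The bound $K_j(G)\preceq G[j]/(\eta n_j)$ and \eqref{eq_b} give $|N|_G\le\kappa$. The bound $K_j(G)\preceq I$ gives $|D|_G\le\sqrt\mu\,z$. Also, \eqref{eq_b} with $G=\vun\vun^T$ gives $\sum_j(t_j^TN_j)^2/h_j\le\eta\kappa^2/\rho\le\kappa^2$, so that $|\sum_j\delta_jt_j^TN_j|\le\kappa d$.

Apply \eqref{eq_lin} with $s=t_j^T(N_j+D_j)$, then \eqref{eq_id} and \eqref{eq_gap}. With $g=\zeta/(2\rho)\le1$, and since $\mu\ge1$, we get
\begin{align*}
\frac L\mu&\ge-2\sum_j\delta_jt_j^TD_j-z^2-\mu\alpha\|\delta\|^2-2\kappa d-2\kappa z-\kappa^2\\
&\ge gd^2-\|x\|^2-4\kappa d-2\kappa\|x\|-\kappa^2 .
\end{align*}
This holds for every $G$, so it is also a lower bound for $\psi(X^*-r^*)/\mu$. Adding $2\|x\|^2$ and using~\eqref{eq_up},
$$
\kappa^2\ge gd^2-4\kappa d+(\|x\|-\kappa)^2-2\kappa^2 .
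$$
Thus $gd^2-4\kappa d\le3\kappa^2$, which implies $d\le5\kappa/g$. Since $\|\delta\|^2\le d^2/\rho$, the result follows.
\end{proof}

\subsection{Robustness with unknown reliabilities}

Here is the main result. It puts no restriction on the variances or on their ratios.

\begin{thm}\label{thm_main}
In the Gaussian model, suppose that $\Delta\ge C\big(\log(n+m)+\beta/\zeta^2\big)$. With probability at least $1-(n+m)^{-2}$, simultaneously for all $\eps$-attacks,
$$
\|r^*-r^\circ\|^2\le C\Big(\frac{\beta}{\beta-2\eps}\Big)^3V(\beta).
$$
\end{thm}

\begin{proof}
Since $c_i/m_i\le2/\Delta$, the assumption on $\Delta$ ensures that $\lambda_i=2^{19}c_i/(\eta m_i)$ in~\eqref{eq_lambda}. Let $\Xi_{ij}=Z_{ij}/\sqrt{c_in_j}$ for $i\to j$. Consider the following events:
\begin{itemize}
\item[(a)] the operator norm of $\Xi$ is at most $4$;
\item[(b)] $\sum_jZ_{ij}^2\le2m_i$ for every $i$;
\item[(c)] every rater $i$ has at most $m_i/16$ evaluations with $|Z_{ij}|<1/32$.
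\end{itemize}
For (a) we use \cite[Theorem~3.1]{BvH}, with its free parameter equal to $1/2$. It implies that an $n\times m$ matrix with independent centered Gaussian entries, whose variances are at most $s^2$ and sum to at most $1$ in each row and column, has expected norm at most $3+12s\sqrt{\log(n+m)}$. The definition of $c_i$ makes this applicable to $\Xi$ with $s^2=1/\Delta$. So the expected norm is at most $7/2$, and by Gaussian concentration (a) fails with probability at most $e^{-\Delta/8}$.

For a given rater, Chernoff's bound shows that (b) fails with probability at most $e^{-m_i/8}$. Since $\Pr(|Z_{ij}|<1/32)\le1/32$, it also shows that (c) fails with probability at most $e^{-m_i/96}$. The three events therefore hold with the stated probability. They do not involve the attack, and we assume them from now on.

The columns in $J$ of the matrix $(N_{ij}/\sqrt{n_j})$ are those of $\diag(a)\Xi$, where $a_i=\sigma_i\sqrt{c_i}$ outside $B_0\cup B_1$ and $a_i=0$ on that set. The other columns have the same form with $B_0$ in place of $B_0\cup B_1$. Applying (a) to each group of columns gives
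\begin{equation}\label{eq_spec}
\cN(S)\le32\sum_{i\notin B_0}c_i\sigma_i^2S_{ii}\qquad\text{for every }S\succeq0 .
\end{equation}

Take any panel and any $i\notin B_0$. At most $m_i/8$ evaluations of $i$ are falsified, at most $m_i/16$ have $|Z_{ij}|<1/32$, and $(\Gamma_j)_{ii}\le\Gamma_{ii}$ for all of them. The last condition in~\eqref{eq_panel} therefore gives
$$
\lambda_i\sumj(\Gamma_j)_{ii}N_{ij}^2\ge\lambda_i\Big(\frac14-\frac18-\frac1{16}\Big)m_i\Gamma_{ii}\,\frac{\sigma_i^2}{2^{10}}=\frac{32}\eta\,c_i\sigma_i^2\Gamma_{ii}.
$$
By~\eqref{eq_spec}, the left side of~\eqref{eq_a} is at most zero. In words, the belief divergence of a panel pays for its whole complaint, however noisy its members are.

Now let $w$ attain the minimum in~\eqref{eq_V}. By~\eqref{eq_spec} and (b), the left side of~\eqref{eq_b} is at most $(64+2^{20})\beta^2V(\beta)/\eta$. Proposition~\ref{prop_det} applies with $\kappa^2=2^{21}\beta^2V(\beta)/\eta$. Since $\rho\le\beta$ and $\eta=\zeta/8$, the theorem follows.
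\end{proof}

The bound becomes explicit when all items see the same mix of raters. Call a design \emph{balanced} if each rater evaluates $k$ items and each item has $\ell$ raters, whose standard deviations always form the same list $s_1\le\dots\le s_\ell$. Every full matrix is balanced, with $k=m$ and $\ell=n$. Let
$$
v(p)=\Big(\sum_{a>p}s_a^{-2}\Big)^{-1}.
$$
This is the Cram\'er--Rao bound for one item when the variances are known, nobody cheats, and the $p$ best raters are absent.

\begin{cor}\label{cor_CR}
Consider a balanced design in the Gaussian model, and positive integers with $2q<p<\ell$. Run the filter with $\eps=q/\ell$ and $\beta=p/\ell$. If $\min(k,\ell)\ge C\big(\log(n+m)+p\ell/(p-2q)^2\big)$, then with probability at least $1-(n+m)^{-2}$, for all $\eps$-attacks,
$$
\frac1m\|r^*-r^\circ\|_2^2\le C\Big(\frac p{p-2q}\Big)^3\Big(1+\frac\ell k\Big)\,v(p).
$$
In particular, the error is at most $Cv(3q)$ when $k\ge\ell\ge C\log(n+m)$, $C\le q<\ell/3$ and $p=3q$.
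\end{cor}

\begin{proof}
Choose $\tau$ with $\sum_a\min(1,\tau/s_a^2)=p$. The terms with $a>p$ are smaller than $1$, so $\tau\le p\,v(p)$. The vector $w_i=\min(1,\tau/\sigma_i^2)$ is feasible in~\eqref{eq_V}. It satisfies $\sigma_i^2w_i^2\le\tau w_i$ and $\sum_iw_i=pm/k$. As $c_i=1+k/\ell$, we find $V(p/\ell)\le\ell m(1+\ell/k)v(p)$. Apply Theorem~\ref{thm_main}, noting that $\|r\|^2=\ell\|r\|_2^2$.
\end{proof}

\subsection{Robustness without Gaussian errors}

If a common bound on the noise is acceptable, neither Gaussian errors nor large degrees are needed. The next result covers in particular independent ratings in $[0,1]$ on any pattern. The filter does not use the value of $\sigma$.

\begin{thm}\label{thm_mom}
Suppose that the rows of $\xi$ are independent, with mean zero and covariance $\preceq\sigma^2I$. Run the filter with $\beta=1$ and all $\lambda_i=0$. For every pattern and every $\eps$-attack,
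$$
\Ex\|r^*-r^\circ\|^2\le\frac{C\sigma^2(m+n)}{(1-2\eps)^3}.
$$
\end{thm}

Without cheaters, and with variances $\sigma^2$, the plain average has expected error $\sigma^2m$. So when $n=O(m)$, a coalition holding $49\%$ of every item costs only a constant factor.

\begin{proof}
The argument combines rounding and symmetrization in a way familiar from heavy-tailed estimation~\cite{DL}. Let $z_i=(\xi_{ij}/\sqrt{n_j})_j\in\R^m$ and
$$
A=\max_{s\in\{\pm1\}^n}\Big\|\sum_is_iz_i\Big\|_2=\max_{\|y\|_2\le1}\sum_i|z_i^Ty| .
$$
For $S\succeq0$, the maximum of $\operatorname{tr}(GS)$ over $G\succeq0$ with $G_{ii}\le1$ is at most $\frac\pi2\max_{s\in\{\pm1\}^n}s^TSs$, see~\cite{Ne}. Hence $\sum_{i,i'}G_{ii'}z_i^Tz_{i'}\le\pi A^2$ on $\cC$. Setting a row and the corresponding column of $G$ to zero keeps it in $\cC$. Treating the items in $J$ and outside $J$ separately, we obtain $\cN(G)\le2\pi A^2$ on $\cC$. So Proposition~\ref{prop_det} applies with $w=\vun$ and $\kappa^2=2\pi A^2/\eta$.

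For $\|y\|_2\le1$ we have $\sum_i\Ex(z_i^Ty)^2\le\sigma^2$, and hence $\sum_i\Ex|z_i^Ty|\le\sigma\sqrt n$. Let $s_i$ be independent random signs. Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LT} give
$$
\Ex\max_{\|y\|_2\le1}\Big|\sum_i\big(|z_i^Ty|-\Ex|z_i^Ty|\big)\Big|^2\le16\,\Ex\Big\|\sum_is_iz_i\Big\|_2^2\le16\sigma^2m .
$$
Thus $\Ex A^2\le\sigma^2(\sqrt n+4\sqrt m)^2$, and the theorem follows.
\end{proof}

\subsection{Limits of robustness}

We return to the Gaussian model. A \emph{method} is any estimator $\hat r$; it may know the variances and have unlimited running time. The dual of a covering program tells the creative cheaters which items to attack.

\begin{thm}\label{thm_lower}
Let $0<\zeta<2\eps<1$ and $b=2\eps-\zeta$. Take any pattern with $\Delta\ge C\zeta^{-2}\log(n+m)$, and any variances. For every method there are true values $r^\circ$ and a randomized $\eps$-attack such that, with probability at least $1/4$,
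$$
\|\hat r-r^\circ\|^2\ge\frac{b\,\zeta^2}{64\max_ic_i}\,V(b).
$$
\end{thm}

\begin{proof}
\emph{The shift.} Minimize the linear function $\sum_i\sigma_i^2w_i$ under the constraints of~\eqref{eq_V}, with $b$ in place of $\beta$. Since $w_i\ge w_i^2$, the optimal value $\Lambda$ is at least $b^2V(b)/\max_ic_i$. Let $w$ be optimal, let $y_j\ge0$ be optimal multipliers for the item constraints, and put $a_i=\sumj y_j$. Duality gives
$$
\Lambda=b\sum_jn_jy_j-\sum_i(a_i-\sigma_i^2)_+\le b\sum_jn_jy_j .
$$
Let $P=\{i:a_i>\sigma_i^2\}$. By complementary slackness, $w_i=1$ on $P$, and $\sumi w_i=bn_j$ whenever $y_j>0$. So an item with $y_j>0$ has at most $bn_j$ raters in $P$.

Color the items independently and uniformly with $16$ colors. By Chernoff's bound, the probability that some rater $i$ has more than $m_i/8$ items of one color is at most $16ne^{-\Delta/48}<1$. Fix a coloring for which this does not happen. Take the color with the largest sum of $n_jy_j$, and let $J$ consist of its items with $y_j>0$. Put $\delta_j=\zeta\sqrt{y_j}$ on $J$ and $\delta_j=0$ elsewhere. Then
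\begin{equation}\label{eq_delta}
\|\delta\|^2\ge\frac{b\,\zeta^2}{16\max_ic_i}\,V(b).
\end{equation}

\emph{The attack.} Let $E^0$ and $E^1$ be honest rating matrices for the true values $0$ and $\delta$. Couple them independently for each rater, so that they agree outside $J$ and are maximally coupled on $J$. By Pinsker's inequality, the two rows of a rater $i\notin P$ differ with probability at most $\zeta\sqrt{a_i}/(2\sigma_i)\le\zeta/2$.

Assign each rater whose rows differ to one of two sets $S^0$, $S^1$ by a fair coin. Let $E$ have the rows of $E^1$ on $S^0$ and those of $E^0$ elsewhere. For $s=0,1$, the matrix $E$ differs from $E^s$ only on $S^s\times J$.

For $j\in J$, the number of raters of $j$ in $S^s$ is a sum of $n_j$ independent indicators. Its mean is at most $(b/2+\zeta/4)n_j=(\eps-\zeta/4)n_j$. By Hoeffding's inequality, all these numbers are at most $\eps n_j$ with probability at least $1-2me^{-\zeta^2\Delta/8}\ge1/2$.

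An attacker who sees $E^s$ samples the rest of this construction conditionally on $E^s$. On the event just described he presents $E$, which is an $\eps$-attack with $B_0=\emptyset$ and $B_1=S^s$. Otherwise he does nothing. On that event the method receives the same data in both cases, and its answer is at distance at least $\|\delta\|/2$ from $0$ or from $\delta$. For one of the two true values, such an error thus has probability at least $1/4$. We conclude by~\eqref{eq_delta}.
\end{proof}

Theorems~\ref{thm_main} and~\ref{thm_lower} together give~\eqref{eq_summary}. For full matrices, the next bound has no factor depending on $\eps$ or on the load. It shows that Corollary~\ref{cor_CR} must give up at least $2q$ raters.

\begin{prop}\label{prop_CR}
Let the matrix be full and $0<2q<n$. For every method there are true values and a randomized attack by $q$ spammers such that $\frac1m\|\hat r-r^\circ\|_2^2\ge v(2q)/10$ with probability at least $1/4$.
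\end{prop}

\begin{proof}
Order the raters by increasing variance. Draw $r^\circ$ from a spherical Gaussian prior, wide enough that its posterior given the rows $i>2q$ has covariance $v'I$ with $v'\ge\frac35v(2q)$. The attacker draws $r'$ independently from that posterior. He chooses one of the groups $\{1,\dots,q\}$ and $\{q+1,\dots,2q\}$ by a fair coin, and replaces its rows by fresh honest evaluations of $r'$.

Given the rows $i>2q$, the vectors evaluated by the first and the second group are two independent posterior samples, whatever the coin shows. Hence, given these vectors and all the data, $r^\circ$ is each of them with probability $1/2$. With conditional probability at least $1/2$, the error is at least half their distance. Their squared distance is distributed as $2v'\chi_m^2$, which exceeds $2v'm/3$ with probability at least $1/2$. This proves the bound on average over the prior, and hence for some $r^\circ$.
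\end{proof}

Finally we record why the belief divergence alone is not enough. The attack is a small common shift, an idea known from distributed learning~\cite{BBG}.

\begin{prop}\label{prop_fail}
Let the matrix be full, with $r^\circ=0$, all $\sigma_i=1$, $\eps n$ a positive integer, and $m\ge C\eps^{-2}\log n$. Let $\eps n$ spammers give the rating $1/4$ to every item. With probability at least $1-1/n$, for every nonnegative nonincreasing function $g$, every solution of
$$
r_j=\frac{\sum_ig(d_i)E_{ij}}{\sum_ig(d_i)},\qquad d_i=\frac1m\sum_j(E_{ij}-r_j)^2,
$$
satisfies $\frac1m\|r-r^\circ\|_2^2\ge\eps^2/64$.
\end{prop}

\begin{proof}
With the stated probability, every honest row has root mean square at least $3/4$ and mean at least $-\eps/8$. Suppose that $\|r\|_2/\sqrt m<\eps/8$. Then $\sqrt{d_i}>1/2$ for the honest raters and $\sqrt{d_i}<1/2$ for the spammers. The spammers therefore carry a share at least $\eps$ of the weight. The mean of the $r_j$ is then at least $\eps/4-\eps/8$, a contradiction.
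\end{proof}

This includes the weights of~\cite{LMZY}, and those of~\cite{KV} with a common parameter. On the same data and for fixed $\eps$, Theorem~\ref{thm_mom} gives a mean squared error $O(1/m+1/n)$ per item.

\section{Conclusion and Future Work}\label{sec_conc}

For Gaussian errors, logarithmic degrees, bounded load and a fixed share $\eps$ of falsified evaluations, the best possible accuracy is given by the covering program~\eqref{eq_V} at $\beta=2\eps$, up to constant factors and an arbitrarily small margin in $\beta$. One filter reaches this accuracy without knowing the reliabilities, and it has a unique solution on every rating matrix. The belief divergence controls the noisy raters, and the discount for coordination controls the cheaters.

Some gaps remain. The general lower bound loses the factor $\max_ic_i$. For small $\eps$ and $\ell$ much larger than $k$, we have not shown that the factor $1+\ell/k$ in Corollary~\ref{cor_CR} is needed. The attack model does not cover many groups of creative cheaters with unrelated targets, unless they can be counted as spammers. The constants are large, and we have neither optimized them nor run experiments. Finally, a step of our filter takes polynomial time, whereas a step of the filter in~\cite{KV} is linear in the number of evaluations. It would be useful to obtain the same guarantees at nearly that cost.

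\end{document}
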